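\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\expl}{expl}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\good}{\mathbf{1}_{\mathrm{good}}}

\title{No-Regret Learning in Quantum Games from Measurement Outcomes: Tight Rates with and without Quantum Memory}
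\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a quantum game receives one measurement outcome per round. Lin, Piliouras, Sim and Varvitsiotis showed that time-averaged no-$\bPhi$-regret play approaches the separable quantum $\bPhi$-equilibria, and that every separable coarse correlated equilibrium is such a limit. Their algorithms need exact payoff gradients or exact descriptions of the other players' states. We prove both directions for every family $\bPhi$ of quantum channels when each agent sees only her own realized payoff. We also determine the optimal regret in this setting, up to logarithmic factors, for registers of dimension $n$ and horizons $T\ge n^7$. Against all channels it is $n^2\sqrt T$ without quantum memory and $n^{3/2}\sqrt T$ with it. Quantum memory likewise lowers external regret from $n^{3/2}\sqrt T$ to $n\sqrt T$. The resulting rates of convergence to coarse correlated equilibria are optimal even for centralized protocols in two-player zero-sum games.
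\end{abstract}

\section{Introduction}

Quantum games model strategic agents who submit quantum registers to a referee and are paid according to a joint measurement. An equilibrium concept for such games is most convincing when the agents can reach it on their own. Lin, Piliouras, Sim and Varvitsiotis \cite{LPSV} gave a justification of this kind through no-regret learning. Their main theorem \cite[Theorem 3.1]{LPSV} has two parts. If no player has regret against a family $\bPhi$ of channels, then the limit points of time-averaged play are separable quantum $\bPhi$-equilibria (Q$\bPhi$E). Conversely, every separable quantum coarse correlated equilibrium (QCCE) is the limit of some no-external-regret play.

The algorithms behind both parts use information that playing the game does not provide. Matrix multiplicative weights needs the whole payoff gradient in each round, and the converse has each player check the density matrices of all the others. The referee, however, hands a player a single random number. On the other hand, a quantum agent has a resource that these algorithms leave unused: she can keep a purification of the state that she submits. We therefore ask:

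\begin{center}
\parbox{0.85\textwidth}{\centering\em Which equilibria can agents learn from their own payoffs alone, and how fast? Does quantum memory help them?}
\end{center}

\paragraph{Model, approach, and contributions.}
We keep the games and equilibria of \cite{LPSV}. In particular, a product state is played in every round. Each player has a register of dimension at most $n$ and observes only her realized payoff. Our results are as follows.
\begin{itemize}
\item We give an uncoupled algorithm whose regret against all channels is $\widetilde O(\sqrt T)$ with high probability, whatever the opponents do. Time-averaged play thus approaches the separable Q$\bPhi$Es for every $\bPhi$, including the quantum correlated equilibria (QCE).
\item We extend the converse from QCCEs to every $\bPhi$, with algorithms that never see the other players' states.
\item We prove lower bounds that match our regret bounds. For $T\ge n^7$, the minimax regret is the following, up to logarithmic factors.
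\end{itemize}
\begin{center}
\begin{tabular}{l|cc}
Deviations & Without quantum memory & With quantum memory\\ \hline
Replacement channels (QCCE) & $n^{3/2}\sqrt T$ & $n\sqrt T$\\
All channels (QCE) & $n^{2}\sqrt T$ & $n^{3/2}\sqrt T$
\end{tabular}
\end{center}
The top left rate is known from bandit PCA. To our knowledge, the other three are new.

The algorithm rests on the observation that the referee's measurement imprints a player's payoff gradient on the purifying register that she kept. Measuring about $n^2$ such registers jointly gives an estimate whose variance per round is $n$ times smaller than measuring them one by one. We feed this estimate to mirror descent over Choi matrices. An entropy regularizer pays for the delay caused by batching, and a log-determinant regularizer pays for the measurement noise. A bonus term controls the error against all channels at once, without a union bound over their $\Theta(n^4)$ parameters.

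\paragraph{Related work.}
The closest work is by Sarkar \cite{Sarkar}. With full information, he obtains regret $O(\sqrt{nT\log n})$ against all channels. With random probes and one payoff sample per probe, he obtains pseudo-regret $O(n^{4/3}T^{2/3}\log^{1/3}n)$. Up to logarithms, our bound without quantum memory is smaller throughout the range $T>n^4$ where his is nontrivial, and it controls the realized regret. We use his combination of mirror descent on Choi matrices with the fixed-point method of \cite{GGM}, and his bound on the entropic second-order term. Earlier, Lotidis et al.\ \cite{LMBB} obtained the convergence rate $T^{-1/4}$ from realized payoffs in two-player zero-sum games.

External regret without quantum memory is a complex, noisy version of bandit PCA. For that problem, Kot{\l}owski and Neu \cite{KN} obtained $\widetilde O(n^{3/2}\sqrt T)$ with the log-determinant regularizer. Blanchard, Ostrovskii and Saha \cite{BOS} proved this rate tight, using an adaptive adversary that forces the learner to solve an estimation problem. Our lower bounds share that principle. The tree with randomly skipped subtrees in Section~\ref{sec:swap} is adapted from the swap regret lower bounds of \cite{DDFG,PR}.

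Collective measurements are known to save a factor $n$ in state tomography \cite{OW,HHJWY,CHLLS}. Our measurement is that of Pelecanos, Spilecki, Tang and Wright \cite{PSTW}, who build on \cite{GPS} and compute its moments on identical copies. We need its moments on registers steered by adaptive opponents, and derive them from an operator identity. Finally, bonuses are a standard route to high-probability bandit bounds \cite{LLWZ,ZL}, and Mayo \cite{Mayo} controls vector martingales under a growing predictable normalization. Lemma~\ref{lem:conc} is a matrix statement of that kind, proved by Tropp's method \cite{Tropp}.

\section{Quantum Games, Equilibria and Measurement Feedback}

\textbf{Quantum preliminaries.}
We write $\ip AB=\Tr(A^\dagger B)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A channel is a completely positive trace-preserving map. The canonical purification of a state $\rho$ on $\C^n$ is $\ket{\psi_\rho}=\sum_a\rho^{1/2}\ket a\otimes\ket a$, and its second register is called the \emph{reference}. It satisfies
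\begin{equation}\label{eq:pur}
\bra{\psi_\rho}A\otimes H^\top\ket{\psi_\rho}=\Tr(\rho^{1/2}A\rho^{1/2}H).
\end{equation}
For $m\in\{1,n\}$, let $\cJ=\{J\succeq0\text{ on }\C^n\otimes\C^m:\Tr_{\C^n}J=I_m\}$, where the first factor is traced out. Put $\xi(\rho)=\rho^\top$ if $m=n$ and $\xi(\rho)=1$ if $m=1$, and define $\phi_J$ by
\[
\ip{\phi_J(\rho)}{A}=\ip{J}{A\otimes\xi(\rho)}\quad\text{for all }A.
\]
For $m=n$ this is the Choi representation, and the maps $\phi_J$ are all the channels on $\C^n$. For $m=1$ they are the replacement channels. In both cases $\Tr J=m$.

\subsection{Quantum games and their equilibria}

There are $k$ players, and player $i$ has a register $\cH_i=\C^{n_i}$ with $2\le n_i\le n$. The referee measures $\bigotimes_i\cH_i$ with a POVM $\{P_o\}$ and pays $x_i(o)\in[-1,1]$ to player $i$. Her utility is $u_i(\rho)=\Tr(\rho R_i)$, where $R_i=\sum_ox_i(o)P_o$. Any Hermitian $R_1,\dots,R_k$ arise in this way after a positive rescaling, since the referee can measure the observable of a randomly chosen player.

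\begin{definition}[\cite{LPSV}]
Let $\bPhi=(\Phi_i)_i$, where $\Phi_i$ is a nonempty set of channels on $\cH_i$. A joint state $\omega$ is an $\epsilon$-Q$\bPhi$E if
\[
u_i\big((\phi\otimes\mathrm{id}_{-i})(\omega)\big)\le u_i(\omega)+\epsilon\quad\text{for all $i$ and all }\phi\in\Phi_i.
\]
The least such $\epsilon\ge0$ is denoted by $\expl_{\bPhi}(\omega)$, and $\omega$ is a Q$\bPhi$E if it is zero.
\end{definition}
Replacement channels give the QCCEs, and all channels give the QCEs. A state is \emph{separable} if it is a finite convex combination of product states.

\subsection{No-$\bPhi$-regret learning from measurement outcomes}\label{sec:model}

In round $t$, player $i$ uses her classical record to choose a state on $\cH_i\otimes\cK_i$, and prepares it afresh. Its marginal on $\cH_i$ is her strategy $\rho_i^t$. She submits $\cH_i$, keeps $\cK_i$, and learns only her own payoff. She may then process and measure whatever she has kept. She is \emph{without quantum memory} if she carries only classical data from one round to the next.

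The state played is $\rho^t=\bigotimes_i\rho_i^t$, so its time average $\overline\rho(T)=\frac1T\sum_{t\le T}\rho^t$ is separable. Define the Hermitian gain matrix $G_i^t$ by $\ip{\sigma}{G_i^t}=u_i(\sigma\otimes\rho_{-i}^t)$, and let
\[
\regret_i^T=\sup_{\phi\in\Phi_i}\sum_{t\le T}\ip{\phi(\rho_i^t)-\rho_i^t}{G_i^t}.
\]
By linearity, as in the proof of \cite[Theorem 3.1(a)]{LPSV},
\begin{equation}\label{eq:gap}
\expl_{\bPhi}(\overline\rho(T))=\tfrac1T\max\{0,\regret_1^T,\dots,\regret_k^T\}.
\end{equation}
\emph{Arbitrary opponents} may have quantum memory and may know the game and all past classical data, including the learner's past strategies. An algorithm is \emph{no-$\bPhi$-regret} if $\limsup_T\regret_i^T/T\le0$ almost surely against arbitrary opponents.

We now describe the algorithm for one player. We drop her index and write $n$ for her dimension. Her loss matrix is $L_t=(I-G^t)/2$, which satisfies $0\preceq L_t\preceq I$. Set $r=1$ if she has no quantum memory and $r=n$ otherwise.

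\paragraph{The estimator.}
Let $\mu$ be the law of $W=gg^\dagger$, where $g$ is an $n\times r$ matrix of independent standard complex Gaussians. It is invariant under transposition. By Wick's formula, $\Omega_j=\int W^{\otimes j}\mu(dW)$ is a linear combination of permutations of the tensor factors, so it commutes with every $A^{\otimes j}$. It is positive definite for $0\le j\le r^2$. Indeed, if $r=n$ then $W\succ0$ almost surely, and if $r=1$ then $\Omega_0=1$ and $\Omega_1=I$. Hence
\[
M_j(dW)=\Omega_j^{-1}(W^\top)^{\otimes j}\mu(dW)
\]
is a POVM on $j$ references.

A \emph{batch at $\rho\succ0$} lasts $r^2$ rounds. In each of them the player prepares $\ket{\psi_\rho}$ and submits its first register. On receiving the payoff $x_t$, she draws a bit $y_t$ with mean $(1-x_t)/2$, and keeps the reference only if $y_t=1$. Given the opponents' strategies, the event $y_t=1$ has effect operator $L_t$ on the submitted register. At the end she applies $M_j$ to the $j=\sum_ty_t$ kept references, and estimates $S=\sum_tL_t$ by
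\[
\widehat S=\rho^{-1/2}\Big((rn+j)\frac{W}{\Tr W}-rI\Big)\rho^{-1/2}.
\]
For $r=1$ this uses no quantum memory.

\paragraph{Algorithm 1.}
The inputs are $n$, $m$, $r$, a horizon $T\ge2$ and $\delta\in(0,1)$. Set
\[
\kappa=\log\frac{16n^3T^2}{\delta},\qquad \alpha=\frac1r\sqrt{\frac mT},\qquad \eta=\min\Big\{\sqrt{\frac{mr}{nT}},\frac1{12rn^2\kappa}\Big\}.
\]
Let $D_1$ and $D_2$ be the Bregman divergences of $\Tr(J\log J)$ and $-\log\det J$, and put $D=D_1/\alpha+D_2/\eta$. Let $\cJ_T=(1-\frac1T)\cJ+\frac{I}{nT}$. Start from $J_1=I/n$ and $V_0=I$ on $\C^n\otimes\C^m$. For $b=1,2,\dots$, until $T$ rounds have been played:
\begin{enumerate}
\item Find a state $\rho_b=\phi_{J_b}(\rho_b)$. Put $\xi_b=\xi(\rho_b)$ and $K_b=(\rho_b^{-1}+nI)\otimes\xi_b$.
\item Let $\zeta_b=\Tr(V_{b-1}^{-1}K_b)$. Put $\beta_b=r\zeta_b$ if $\zeta_b\le\frac1{2rn}$, and $\beta_b=2rn$ otherwise. Put $V_b=V_{b-1}+\beta_bK_b$.
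\item Play a batch at $\rho_b$ to obtain $\widehat S_b$. Put $C_b=\widehat S_b\otimes\xi_b-\kappa\beta_bK_b$.
\item Put $J_{b+1}=\argmin_{J\in\cJ_T}\{\ip{C_b}{J}+D(J,J_b)\}$.
\end{enumerate}
The map $\phi_{J_b}$ outputs $I/n$ with probability $1/T$ and otherwise applies a channel. It is therefore a strict contraction on states, and its unique fixed point satisfies $\rho_b\succeq I/(nT)$. The classical work per batch is linear algebra and one convex program over $nm\times nm$ matrices. We count rounds, and treat these computations and the measurement as exact.

\section{No-Regret Learning in General Quantum Games}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that each player observes only her own payoffs, and let $\bPhi$ be any family of channels. Put $m=1$ if $\bPhi$ contains only replacement channels, and $m=n$ otherwise. Put $r=1$ for players without quantum memory, and $r=n$ for players with it. There are absolute constants $C,c,n_0>0$ for which the following hold.
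\begin{enumerate}[(a)]
\item In any quantum game, let every player run Algorithm 1 for her own dimension. With probability at least $1-k\delta$, the state $\overline\rho(T)$ is a separable $\epsilon$-Q$\bPhi$E, where
\[
\epsilon=C\Big(\kappa^{3/2}\sqrt{\frac{mn^3}{rT}}+\kappa^2\,\frac{mrn^3}{T}\Big),\qquad\kappa=\log\frac{16n^3T^2}{\delta}.
\]
With restarts the algorithm is no-$\bPhi$-regret, and almost surely every limit point of $\overline\rho(T)$ is a separable Q$\bPhi$E.
\item For every separable Q$\bPhi$E $\rho^*$ of any quantum game, there are no-$\bPhi$-regret algorithms without quantum memory under which $\overline\rho(T)\to\rho^*$ almost surely.
\item Let $n\ge n_0$ and $T\ge n^7$. For any algorithms of two players with registers $\C^n$, there is a zero-sum game in which, for replacement channels,
\[
\E\expl_{\bPhi}(\overline\rho(T))\ge c\sqrt{\frac{n^3}{rT}}.
\]
\item Let $n\ge n_0$ and $T\ge n^7$. There are a two-player game and an opponent such that every algorithm for a player with register $\C^n$ has, against all channels,
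\[
\frac1T\,\E\regret^T\ge\frac{c}{\log^6n}\sqrt{\frac{n^4}{rT}}.
\]
\end{enumerate}
\end{theorem}

Together with \eqref{eq:gap}, part (b) shows that the separable Q$\bPhi$Es are exactly the limits of no-$\bPhi$-regret play, even with this feedback. For $T\ge n^7$ we have $mrn^3/T\le\sqrt{mn^3/(rT)}$, so (c) and (d) match (a) up to logarithms. This section proves (a) and (b). Parts (c) and (d) are proved in Sections~\ref{sec:zero} and~\ref{sec:swap}.

We begin with the error of the estimator.

\begin{lemma}\label{lem:est}
Consider a batch at $\rho$ against arbitrary opponents. Put $\xi=\xi(\rho)$, $X=(\widehat S-S)\otimes\xi$ and $K=(\rho^{-1}+nI)\otimes\xi$. Then $-rK\preceq X\preceq2rnK$. Conditionally on all classical data produced before the batch,
\[
\E X=0\qquad\text{and}\qquad\E[XPX]\preceq r\Tr(PK)\,K\quad\text{for every fixed }P\succeq0.
\]
\end{lemma}

\begin{proof}
The two-sided bound follows from $0\preceq W/\Tr W\preceq I$, $0\preceq S\preceq r^2I$ and $j\le r^2\le rn$.

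\emph{Moments of the measurement.} For Hermitian $H\prec I$, put $A=(I-H)^{-1}$. By a Gaussian change of variables, $e^{\Tr(HW)}\mu(dW)$ is $\det(A)^r$ times the law of $A^{1/2}WA^{1/2}$. Since $\Omega_j$ commutes with tensor powers,
\[
\int e^{\Tr(HW)}M_j(dW)=\det(A)^r(A^\top)^{\otimes j}.
\]
Now let $H$ be any Hermitian matrix. Write $H_l$ for $H^\top$ acting on the $l$-th reference, and put $Q=r\Tr H+\sum_lH_l$. At $\theta H$, the right-hand side equals $\exp\big(\theta Q+\frac{\theta^2}2(r\Tr H^2+\sum_lH_l^2)+O(\theta^3)\big)$. Comparing coefficients gives
\begin{equation}\label{eq:mom}
\int\Tr(HW)\,M_j(dW)=Q,\qquad\int(\Tr HW)^2M_j(dW)=Q^2+r\Tr H^2+\sum_lH_l^2.
\end{equation}
These are operator identities, so they apply to any joint state of the references.

\emph{Adaptive opponents.} Put $c_t=\Tr(\rho^{1/2}L_t\rho^{1/2}H)$ and $\Delta_0=W-rI-\rho^{1/2}S\rho^{1/2}$. Consider a second experiment in which the player does not apply $M_j$, and instead measures $H^\top$ on the reference of each round $t$, with outcome $h_t$. Let $\Sigma=\sum_t(y_th_t-c_t)$. Applying \eqref{eq:mom} conditionally on the classical data of the batch yields
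\[
\E\Tr(H\Delta_0)=\E\Sigma,\qquad\E(\Tr H\Delta_0)^2=\E\Sigma^2+r\Tr H^2+\E\sum_ty_th_t^2,
\]
where the right-hand sides refer to the second experiment. Nobody acts on the references during the batch. So each may be measured immediately after its own round, without changing the joint law. All registers of round $t$ are fresh. Given the earlier data, the earlier outcomes $h_s$ and the strategies of round $t$, equation \eqref{eq:pur} therefore gives $\E[y_th_t]=c_t$ and $\E[y_th_t^2]\le\Tr(\rho H^2)$. Thus $\Sigma$ is a sum of $r^2$ martingale differences, and
\begin{equation}\label{eq:var}
\E\Tr(H\Delta_0)=0,\qquad\E(\Tr H\Delta_0)^2\le r\Tr H^2+2r^2\Tr(\rho H^2).
\end{equation}

\emph{Normalization.} Under $\mu$, the trace $\Tr W$ has the Gamma law of shape $rn$ and is independent of $W/\Tr W$. The density of $M_j$ is homogeneous of degree $j$. Given $j$, the measured trace thus has the Gamma law of shape $rn+j$, independently of $W/\Tr W$ and of the other data of the batch. Hence $\Delta=\rho^{1/2}(\widehat S-S)\rho^{1/2}$ is a conditional expectation of $\Delta_0$. By Jensen's inequality, \eqref{eq:var} holds for $\Delta$ as well. In particular $\E X=0$.

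\emph{Matrix form.} Write an arbitrary matrix as $O=H'+iH''$ with $H',H''$ Hermitian, and put $F=(I+n\rho)^{1/2}$. Since $r\le n$, \eqref{eq:var} gives
\[
\E|\Tr(O\Delta)|^2\le r\Tr(O^\dagger O)+r^2\Tr\big(\rho(O^\dagger O+OO^\dagger)\big)\le r\|FOF\|_F^2.
\]
For $u,v\in\C^n\otimes\C^m$, let $U,V$ be the $n\times m$ coefficient matrices of $(\rho^{-1/2}\otimes\xi^{1/2})u$ and $(\rho^{-1/2}\otimes\xi^{1/2})v$. Then $u^\dagger Xv=\Tr(VU^\dagger\Delta)$, so
\[
\E|u^\dagger Xv|^2\le r\|FU\|_F^2\|FV\|_F^2=r\,(u^\dagger Ku)(v^\dagger Kv).
\]
Summing over a decomposition $P=\sum vv^\dagger$ completes the proof.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app}. The first will show that the bonuses $\kappa\beta_bK_b$ dominate the accumulated error. The second bounds one step of mirror descent.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_B$ be bounded, adapted, Hermitian $N\times N$ matrices. Let $I=V_0\preceq V_1\preceq\dots\preceq V_B$ be predictable, and put $\Gamma_b=V_b-V_{b-1}$. Suppose that, for each $b$ and conditionally on each past, one of the following holds:
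\begin{enumerate}[(i)]
\item $X_b\preceq\Gamma_b$ almost surely;
\item $X_b\preceq V_b$ almost surely, $\E X_b=0$ and $\E[X_bV_b^{-1}X_b]\preceq\Gamma_b$.
\end{enumerate}
Then $\sum_bX_b\preceq\kappa V_B$ with probability at least $1-N(1+3B)e^{-\kappa}$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $J,J'\succ0$, let $A$ be Hermitian, and put $Y=J^{1/2}AJ^{1/2}$.
\begin{enumerate}[(i)]
\item If $A\succeq0$, then $\ip A{J-J'}-D_1(J',J)/\alpha\le\frac\alpha2\Tr(JA^2)$.
\item If $\eta Y\succeq-\frac12I$, then $\ip A{J-J'}-D_2(J',J)/\eta\le\eta\|Y\|_F^2$.
\end{enumerate}
\end{lemma}

We can now bound the regret of a single player.

\begin{lemma}\label{lem:regret}
Fix $t\le T$ and put $\Lambda=\sqrt{mn^3T/r}$. Against arbitrary opponents, with probability at least $1-\delta$, the regret of Algorithm 1 against $\{\phi_J:J\in\cJ\}$ over the first $t$ rounds is at most $C(\kappa^{3/2}\Lambda+\kappa^2mrn^3)$.
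\end{lemma}

\begin{proof}
Let $N=nm$ and $B=\lfloor t/r^2\rfloor$. All sums run over $b\le B$, and $S_b,X_b$ are as in Lemma~\ref{lem:est}. The fixed-point property gives $\ip{J_b}{A\otimes\xi_b}=\ip{\rho_b}A$. In particular,
\begin{equation}\label{eq:fix}
\ip{J_b}{K_b}=2n,\qquad\ip{J_b}{X_b}=\sum_{s\text{ in batch }b}\big(y_s-\ip{\rho_b}{L_s}\big).
\end{equation}
Regret in gains is twice regret in losses. In losses, an incomplete batch costs at most $r^2$, and replacing a comparator $J\in\cJ$ by $(1-\frac1T)J+\frac I{nT}$ costs at most $1$. It remains to bound, uniformly over $J\in\cJ_T$,
\begin{equation}\label{eq:split}
\begin{split}
\sum_b\ip{S_b\otimes\xi_b}{J_b-J}={}&\sum_b\ip{C_b}{J_b-J}+2n\kappa\sum_b\beta_b-\sum_b\ip{J_b}{X_b}\\
&+\Big\langle J,\sum_bX_b-\kappa(V_B-I)\Big\rangle.
\end{split}
\end{equation}

\emph{The bonuses.} We have $K_b\preceq2nTI$ and $\beta_b\le2rn\le2n^2$. Hence $V_B\preceq(1+4n^3T^2)I$, and
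\[
\sum_b\log(1+\beta_b\zeta_b)\le\log\det V_B\le N\kappa,
\]
using $\det(I+A)\ge1+\Tr A$ for $A\succeq0$. If $\beta_b=r\zeta_b\le\frac1{2n}$, the $b$-th summand is at least $\beta_b^2/(2r)$. Otherwise $\beta_b\zeta_b>1$, and the summand is at least $\frac12$. By Cauchy--Schwarz, $\sum_b\beta_b\le\sqrt{2rN\kappa B}+4rnN\kappa$. Since $B\le T/r^2$,
\begin{equation}\label{eq:bonus}
2n\kappa\sum_b\beta_b\le3\kappa^{3/2}\Lambda+8\kappa^2mrn^3.
\end{equation}

\emph{Concentration.} If $\zeta_b>\frac1{2rn}$, then $X_b\preceq\beta_bK_b$, which is case (i) of Lemma~\ref{lem:conc}. Otherwise $X_b\preceq2rnK_b\preceq2rn\zeta_bV_{b-1}\preceq V_b$, and Lemma~\ref{lem:est} gives $\E[X_bV_b^{-1}X_b]\preceq r\zeta_bK_b$. This is case (ii). So, except with probability $4n^2Te^{-\kappa}$, the last term of \eqref{eq:split} is at most $\kappa\Tr J=\kappa m$ for every $J$.

By \eqref{eq:fix} and the Azuma--Hoeffding inequality, $-\sum_b\ip{J_b}{X_b}\le\sqrt{T\kappa}$, except with probability $e^{-\kappa}$.

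Let $Y_b=J_b^{1/2}X_bJ_b^{1/2}$. Lemma~\ref{lem:est} with $P=J_b$ bounds the conditional mean of $\|Y_b\|_F^2$ by $4rn^2$. The matrices $X_b+rK_b$ and $rK_b$ are positive semidefinite, and by \eqref{eq:fix} their inner products with $J_b$ are at most $3rn$ and $2rn$. Hence $\|Y_b\|_F\le5rn$. We apply $e^x\le1+2x$ on $[0,1]$ to $x=\|Y_b\|_F^2/(5rn)^2$, followed by Markov's inequality. Except with probability $e^{-\kappa}$, this gives
\begin{equation}\label{eq:local}
\sum_b\|Y_b\|_F^2\le8rn^2B+25r^2n^2\kappa.
\end{equation}
The three failure probabilities sum to at most $\delta$.

\emph{Mirror descent.} First-order optimality of $J_{b+1}$ gives the usual inequality
\[
\sum_b\ip{C_b}{J_b-J}\le D(J,J_1)+\sum_b\big(\ip{C_b}{J_b-J_{b+1}}-D(J_{b+1},J_b)\big).
\]
Here $D_1(J,J_1)=\Tr(J\log J)+m\log n\le m\log N\le m\kappa$ and $D_2(J,J_1)=-\log\det(nJ)\le N\kappa$.

Split $C_b$ into $S_b\otimes\xi_b$ and $X_b-\kappa\beta_bK_b$. To the first part we apply Lemma~\ref{lem:step}(i), noting as in \cite{Sarkar} that $\Tr(J_b(S_b^2\otimes\xi_b^2))\le r^4\Tr\xi_b^2\le r^4$. To the second part we apply Lemma~\ref{lem:step}(ii). Its hypothesis holds because $J_b^{1/2}K_bJ_b^{1/2}$ is positive semidefinite with trace $2n$, and $2n\eta(r+\kappa\beta_b)\le6\eta rn^2\kappa\le\frac12$. The $b$-th summand is therefore at most
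\[
\tfrac12\alpha r^4+2\eta\|Y_b\|_F^2+2\eta(2n\kappa\beta_b)^2\le\tfrac12\alpha r^4+2\eta\|Y_b\|_F^2+2n\kappa\beta_b.
\]
With \eqref{eq:local}, we obtain
\[
\sum_b\ip{C_b}{J_b-J}\le\Big(\frac{m\kappa}\alpha+\frac{\alpha r^2T}2\Big)+\Big(\frac{N\kappa}\eta+\frac{16\eta n^2T}r\Big)+5r+2n\kappa\sum_b\beta_b.
\]
The first bracket equals $(\kappa+\frac12)r\sqrt{mT}$, which is at most $2\kappa\Lambda$ because $r\le n$. The second is at most $(\kappa+16)\Lambda+12\kappa^2mrn^3$. Substituting these bounds and \eqref{eq:bonus} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Each $\Phi_i$ is contained in $\{\phi_J:J\in\cJ\}$, and in all four cases the bound of Lemma~\ref{lem:regret} increases with the dimension. A union bound over the players and \eqref{eq:gap} give the first claim.

For the second, restart on epochs of lengths $\ell=2,4,8,\dots$, with horizon $\ell$ and $\delta=\ell^{-2}$. With probability at least $1-1/\ell$, Lemma~\ref{lem:regret} holds for every prefix of the epoch. Regret is subadditive over epochs, so by Borel--Cantelli it is almost surely $O(\sqrt T\log^{3/2}T)$ in any fixed game. The statement on limit points follows from \eqref{eq:gap}, since $\expl_{\bPhi}$ is continuous and the separable states form a closed set.
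\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As in \cite{LPSV}, the players follow a schedule and keep a safe algorithm in reserve. We replace the monitoring of the other players by a statistical test of one's own regret. Constants in this proof may depend on the game and on $\rho^*$.

Write $\rho^*=\sum_j\lambda_j\bigotimes_i\rho_{ij}$. Fix a sequence $j_1,j_2,\dots$ in which $j$ occurs $t\lambda_j+O(1)$ times among the first $t$ terms. For example, always choose an index whose count is furthest below $t\lambda_j$. Use epochs of lengths $\ell=2,4,8,\dots$, and put $\gamma=\ell^{-1/4}$. In round $t$ of an epoch, player $i$ plays a one-round batch ($r=1$) at
\[
\pi_i^t=(1-\gamma)\rho_{ij_t}+\gamma I/n_i.
\]
She obtains $\widehat S_t$ and computes $\widehat R_t=2\sup_{\phi\in\Phi_i}\sum_{s\le t}\ip{\pi_i^s-\phi(\pi_i^s)}{\widehat S_s}$. Once $\widehat R_t>\ell^{4/5}$, she switches for the rest of the epoch to Algorithm 1, with $r=1$, $m=n_i$, horizon $\ell$ and $\delta=\ell^{-2}$.

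Let $R_t$ be her true regret over the first $t$ rounds of the epoch. Up to her switch, the matrices $(\widehat S_s-L_s)\otimes(\pi_i^s)^\top$ are martingale differences of norm $O(1/\gamma)$, by Lemma~\ref{lem:est}. Apply Azuma--Hoeffding to their entries, and recall that Choi matrices form a bounded set. With probability at least $1-1/\ell$,
\begin{equation}\label{eq:test}
|\widehat R_t-R_t|=O(\ell^{3/4}\sqrt{\log\ell})\quad\text{for all $t$ up to and including her switch.}
\end{equation}
This holds against arbitrary opponents. One round adds at most $2$ to $R_t$, so on this event her regret up to the switch is $O(\ell^{4/5})$. Lemma~\ref{lem:regret} bounds it afterwards, on all prefixes, except with probability $1/\ell$. By Borel--Cantelli her total regret is almost surely $O(T^{4/5})$, so the algorithm is no-$\bPhi$-regret.

Now let all players use these algorithms. Until the first switch in an epoch,
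\[
\Big\|\sum_{s\le t}\rho^s-t\rho^*\Big\|_1=O(1+\gamma\ell)=O(\ell^{3/4}).
\]
Since $\rho^*$ is a Q$\bPhi$E, every player then has $R_t\le O(\ell^{3/4})$. If $\ell$ is large and \eqref{eq:test} holds for all players, nobody can be the first to switch. Almost surely, only finitely many epochs contain a switch, and so $\|\overline\rho(T)-\rho^*\|_1=O(T^{-1/4})$.
\end{proof}

\begin{remark}
Without quantum memory, $\widetilde O(n^4/\epsilon^2)$ rounds suffice for a separable $\epsilon$-QCE. With it, $\widetilde O(n^3/\epsilon^2+n^5/\epsilon)$ rounds suffice for an $\epsilon$-QCE, and $\widetilde O(n^2/\epsilon^2+n^4/\epsilon)$ for an $\epsilon$-QCCE. The number of players enters only through logarithms, and each player stores $O(n^2\log n)$ qubits between rounds.
\end{remark}

\section{Lower Bounds in Two-Player Quantum Zero-Sum Games}\label{sec:zero}

Both lower bounds reduce learning to the estimation of a sign matrix. Let $2d\le n$, and fix $2d$ orthonormal vectors $\ket a,\ket{a'}$, $a\in[d]$, in $\C^n$. Let $\Pi$ be the projector onto their span. For a real $d\times d$ matrix $s$, put
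\[
Z(s)=\sum_{a,b}s_{ab}\big(\ket a\bra{b'}+\ket{b'}\bra a\big).
\]
Then $\Tr Z(s)=0$, $\|Z(s)\|=\|s\|$ and $\ip{Z(s)}{Z(s')}=2\ip s{s'}$. Let $z$ be uniform in $\{\pm1\}^{d\times d}$, so that always $\|z\|\le d$. There is an absolute constant $C_0\ge1$ such that $\|z\|\le C_0\sqrt d$ with probability at least $1-2e^{-d}$ \cite[Theorem 4.4.5]{Ver}. We call such a matrix \emph{good}.

Fix $0<\nu\le\frac1{4d}$ and an auxiliary register $\cH'$. In an \emph{experiment}, an experimenter starts with a memory that is independent of $z$. In each round she uses her classical record to choose a fresh state on $\C^n\otimes\cH'\otimes\cK$ and a Hermitian $F$ on $\C^n\otimes\cH'$ with $\|F\|\le\frac14$. The register $\C^n\otimes\cH'$ is measured with the effects $(I\pm G)/2$, where $G=F+\nu Z(z)\otimes I$. She learns the sign and keeps $\cK$. As before, $r=1$ if she has no quantum memory and $r=n$ otherwise.

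\begin{lemma}\label{lem:assouad}
If an experiment of at most $\ell$ rounds outputs $\widehat s\in[-1,1]^{d\times d}$, then $\E\ip z{\widehat s}\le3\nu d\sqrt{r\ell}$.
\end{lemma}

\begin{proof}
We use Assouad's method. Fix $z$, and let $z^{ab}$ be $z$ with entry $(a,b)$ flipped. In a given round, the flip changes $G$ to $G'=G-A_{ab}$, where $A_{ab}=\pm2\nu(\ket a\bra{b'}+\ket{b'}\bra a)\otimes I$. Note that $\|G'\|\le\frac12$. We claim that, given the classical record, the relative entropies between the data acquired in this round under $z$ and under $z^{ab}$ sum over $(a,b)$ to at most $16\nu^2r$. Let $\rho$ be the marginal on the measured register.

Suppose first that she has quantum memory. By data processing, we may assume that she prepares $\ket{\psi_\rho}$. She then acquires the state $\omega=\bigoplus_{y=\pm1}\frac12(\rho^{1/2}(I+yG)\rho^{1/2})^\top$, or its counterpart $\omega'$ with $G'$. Relative entropy is at most the Petz--R\'enyi divergence $\log\Tr(\omega^2\omega'^{-1})$. For $\rho\succ0$ it is therefore at most
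\[
\Tr\big((\omega-\omega')\,\omega'^{-1}(\omega-\omega')\big)=\tfrac12\sum_y\Tr\big(\rho A_{ab}(I+yG')^{-1}A_{ab}\big)\le2\Tr(\rho A_{ab}^2).
\]
The final bound extends to singular $\rho$ by lower semicontinuity. Since $\sum_{a,b}A_{ab}^2=4\nu^2d\,\Pi\otimes I$, the sum is at most $8\nu^2d\le16\nu^2r$.

Without quantum memory, she acquires $y$ and the outcome $x$ of a measurement on $\cK$, which may depend on $y$. This pair has probability $\frac12\Tr(\sigma_{y,x}(I+yG))$. Here the matrices $\sigma_{y,x}\succeq0$ do not depend on $z$, and $\sum_x\sigma_{y,x}=\rho$ for each $y$. (For continuous outcomes, read densities and integrals.) Relative entropy is at most the $\chi^2$-divergence, which is at most $\sum_{y,x}(\Tr\sigma_{y,x}A_{ab})^2/\Tr\sigma_{y,x}$. For $\sigma\succeq0$, Bessel's inequality applied to $\Tr_{\cH'}\sigma$ gives $\sum_{a,b}(\Tr\sigma A_{ab})^2\le8\nu^2(\Tr\sigma)^2$. The sum is thus at most $16\nu^2$, which proves the claim.

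Given $z$ and the classical record, the new data are in a product state with the old memory. So a round increases the relative entropy of everything she holds by the expectation, under $z$, of that of the new data. Her own processing cannot increase it. If $P_z$ is the law of the output, we obtain $\sum_{a,b}\mathrm{KL}(P_z\|P_{z^{ab}})\le16\nu^2r\ell$. Pairing $z$ with $z^{ab}$, and then using Pinsker's inequality and Cauchy--Schwarz, we conclude that
\[
\E\ip z{\widehat s}\le\E_z\sum_{a,b}\mathrm{TV}(P_z,P_{z^{ab}})\le d\sqrt{8\nu^2r\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $d=\lfloor n/2\rfloor$ and $\nu=d/(6\sqrt{rT})$. Since $T\ge n^7$, we have $4\nu d\le1/n$, so $\sigma_z=I/n+4\nu Z(z)$ is a state. Let
\[
R=\nu Z(z)\otimes I-\tfrac14\,\mathrm{SWAP}.
\]
The referee measures $(I\pm R)/2$ and pays $\pm1$ to the first player and $\mp1$ to the second. Together the players perform an experiment of $T$ rounds. The first player's utility is
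\[
u(\rho\otimes\sigma)=\tfrac14\ip\rho{\sigma_z-\sigma}-\tfrac1{4n}.
\]

Let $\omega$ be any joint state computed from the classical records, such as $\overline\rho(T)$. Let $\sigma$ be its second marginal, and put $\epsilon=\expl_{\bPhi}(\omega)$. The second player's deviation to $\sigma_z$ gives $u(\omega)\le-\frac1{4n}+\epsilon$. The first player's deviations then give $\lambda_{\max}(\sigma_z-\sigma)\le8\epsilon$. As $\sigma_z-\sigma$ is traceless, $\|\sigma_z-\sigma\|_1\le16n\epsilon$.

Let $\widehat z$ be a sign matrix that minimizes $\|\sigma_{\widehat z}-\sigma\|_1$. Then $\|\sigma_z-\sigma_{\widehat z}\|_1\le32n\epsilon$, so for good $z$,
\[
8\nu\big(d^2-\ip z{\widehat z}\big)=\ip{Z(z)}{\sigma_z-\sigma_{\widehat z}}\le32C_0\sqrt d\,n\epsilon.
\]
Lemma~\ref{lem:assouad} gives $\E\ip z{\widehat z}\le d^2/2$. Hence $\E[\good(d^2-\ip z{\widehat z})]\ge(\frac12-4e^{-d})d^2\ge d^2/4$ for large $n$, and
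\[
\E\epsilon\ge\frac{\nu d^{3/2}}{16C_0n}=\frac{d^{5/2}}{96C_0n\sqrt{rT}}.
\]
Some fixed $z$ attains at least this average.
\end{proof}

\begin{remark}
The proof allows a central agent to prepare both registers jointly in each round and to output any state. In a two-player zero-sum game, average external regret $\epsilon$ makes the product of the time-averaged strategies a $2\epsilon$-Nash equilibrium \cite[Theorem 4.2]{LPSV}, and every $\epsilon$-Nash equilibrium is an $\epsilon$-QCCE. So for $T\ge n^7$, the rate $\sqrt{n^3/(rT)}$ is also optimal, up to logarithms, for learning Nash equilibria of these games.
\end{remark}

\section{Lower Bounds for Regret against All Channels}\label{sec:swap}

To gain a further factor $\sqrt n$, we pose $\Theta(n)$ independent estimation problems in succession. During problem $j$ the learner is pushed to put weight on a basis state $\ket j$. A single channel can then send each $\ket j$ to the solution of its own problem.

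\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $d=2^h$ satisfy $n/8<d\le n/4$. Identify the $2d-1$ nodes of a complete binary tree of depth $h$ with orthonormal vectors of $\C^n$, and number its leaves $1,\dots,d$ from left to right. Call the orthogonal complement of the nodes the \emph{pool}, and choose the vectors that define $Z$ inside it. Set
\[
w=\frac1{h+1},\quad q=\frac1{2h},\quad q'=\frac{qw}4,\quad\theta=\frac{q'w}4,\quad\ell=\Big\lfloor\frac Td\Big\rfloor,\quad\nu=\frac{\theta d}{24\sqrt{r\ell}},\quad\gamma=\frac{\nu\sqrt d}{C_0}.
\]
Then $\theta=\Theta(\log^{-3}n)$, $\ell\ge d^4$ and $\gamma\le\nu d\le\frac1{24}$. For a sign matrix $z$, define the state
\[
\tau(z)=\frac1{2d}\Big(\Pi+\good\frac{Z(z)}{C_0\sqrt d}\Big).
\]
By symmetry $\E\tau(z)=\Pi/(2d)$. Moreover,
\begin{equation}\label{eq:tau}
\ip{\tau(z)}{\nu Z(z-s)}=\gamma\,\good\big(1-\ip zs/d^2\big).
\end{equation}

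\emph{The opponent.} The opponent privately draws independent uniform sign matrices $z_1,\dots,z_d$. It also flags each internal node, independently, with probability $q$. Leaf $j$ is \emph{active} if it does not lie in the right subtree of any flagged node. This has probability at least $1-hq=\frac12$. There are $d$ phases of $\ell$ rounds, one for each leaf in order. The gain matrix is zero in the phases of inactive leaves and in leftover rounds.

Let $H_j$ be the diagonal operator that equals $(a+1)w$ on the node of depth $a$ on the path from the root to $j$, equals $-1$ on all other nodes, and vanishes on the pool. In round $t$ of an active phase $j$, the gain matrix is
\[
G^t=\tfrac\gamma2H_j+\nu Z(z_j-s_t).
\]
To define $s_t$, let $\rho^t$ be the learner's strategy, and put $p_{t,i}=\bra i\rho^t\ket i$ for each leaf $i$. Let
\[
f_t(s)=\Big\langle\sum_{i<j}p_{t,i}\tau(z_i)-\rho^t,\;Z(s)\Big\rangle.
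\]
The matrices $s_t$ follow projected online gradient descent on $[-1,1]^{d\times d}$ for the losses $f_t$, with step size $d/(2\sqrt\ell)$, starting from $0$ in each phase. So $s_t$ depends only on the learner's earlier strategies and on $z_1,\dots,z_{j-1}$. Each $f_t$ is $2$-Lipschitz in the Frobenius norm, and $\|z_j\|_F=d$. The standard regret bound \cite{Zin} gives, over the phase,
\begin{equation}\label{eq:ogd}
\sum_tf_t(z_j-s_t)\ge-2d\sqrt\ell.
\end{equation}

These gains occur in a fixed game. They lie in the convex hull of finitely many matrices $A_e$ of norm at most $\frac12$, namely $0$ and the matrices $\frac\gamma2H_j+2\nu Z(z)$ for sign matrices $z$. Let the referee measure $(I\pm\sum_eA_e\otimes\ket e\bra e)/2$ and pay $\pm1$ to the learner and $\mp1$ to the opponent. By playing a suitable diagonal state, the opponent induces the effects $(I\pm G^t)/2$ on the learner's register.

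\emph{The deviation.} Let $\phi$ be the random channel that measures which node its input occupies, or whether it lies in the pool, and then acts as follows.
\begin{itemize}
\item The pool is sent to the root, and leaf $i$ is sent to $\tau(z_i)$.
\item An internal node is sent to the root with probability $\theta$. Otherwise, a flagged node is sent to its left child, while an unflagged node is sent to its right child with probability $q'$ and to itself with probability $1-q'$.
\end{itemize}
The regret is at least $\sum_t\ip{\phi(\rho^t)-\rho^t}{G^t}$. Fix $j$, and condition from now on on $j$ being active. Write $p_t=p_{t,j}$ for the rounds of phase $j$.

\emph{The diagonal part.} We bound the expected change in the value of $H_j$ for each outcome of the measurement in $\phi$. The pool gains $w\ge\theta$. A leaf other than $j$ gains $1$, and leaf $j$ loses $1$. An internal node off the path gains at least $\theta$, because its children are also off the path.

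Now take an internal node on the path, and suppose first that the jump to the root does not occur. If $j$ lies in its right subtree, the node is unflagged and gains $q'w=4\theta$. If $j$ lies in its left subtree, its flag affects only later phases, so the flag is independent of $\rho^t$ and of the conditioning. Averaged over the flag, the gain is at least $qw-2q'=2q'\ge4\theta$. The jump to the root loses at most $1$. In both cases the total gain is at least $4\theta(1-\theta)-\theta\ge\theta$. Therefore
\begin{equation}\label{eq:diag}
\E\ip{\phi(\rho^t)-\rho^t}{\tfrac\gamma2H_j}\ge\tfrac\gamma2\,\E[\theta(1-p_t)-p_t]\ge\tfrac{\gamma\theta}2-\gamma\,\E p_t.
\end{equation}

\emph{The hidden part.} Only leaves are sent into the pool, so
\[
\ip{\phi(\rho^t)-\rho^t}{\nu Z(z_j-s_t)}=\nu f_t(z_j-s_t)+\sum_{i\ge j}p_{t,i}\ip{\tau(z_i)}{\nu Z(z_j-s_t)}.
\]
The terms with $i>j$ have mean zero, since $z_i$ is independent of $(\rho^t,s_t,z_j)$ and $\Pi$ is orthogonal to every $Z(s)$.

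For the term $i=j$, condition on the flags and on all $z_i$ with $i\ne j$. An experimenter who does not know $z_j$ can simulate the learner and compute $s_t$. She realizes phase $j$ by choosing $F=\frac\gamma2H_j-\nu Z(s_t)$, whose norm is at most $\frac14$. Lemma~\ref{lem:assouad}, with the output $p_ts_t$, gives $\E\ip{z_j}{p_ts_t}\le3\nu d\sqrt{r\ell}=\theta d^2/8$. By \eqref{eq:tau},
\begin{equation}\label{eq:hidden}
\E\big[p_t\ip{\tau(z_j)}{\nu Z(z_j-s_t)}\big]\ge\gamma\big(\E p_t-\tfrac\theta8-4e^{-d}\big).
\end{equation}

\emph{Conclusion.} When we add \eqref{eq:diag} and \eqref{eq:hidden}, the terms $\E p_t$ cancel. By \eqref{eq:ogd}, an active phase contributes in expectation at least
\[
\gamma\ell\big(\tfrac{3\theta}8-4e^{-d}\big)-2C_0\gamma\sqrt{d\ell}\ \ge\ \tfrac18\gamma\theta\ell
\]
for large $n$, because $\ell\ge d^4$. Each phase is active with probability at least $\frac12$, so
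\[
\E\regret^T\ge\frac{d\gamma\theta\ell}{16}=\frac{\theta^2d^{5/2}}{384C_0}\sqrt{\frac\ell r}\ge\frac{c\,n^2}{\log^6n}\sqrt{\frac Tr}.\qedhere
\]
\end{proof}

\section{Discussion and Future Work}

Restricting the players to their own measurement outcomes does not change which equilibria no-regret play can reach. It multiplies the regret by a power of the dimension, and quantum memory recovers a factor $\sqrt n$ of this cost without any communication or initial entanglement between the players.

Our optimality statements have limits. They concern $T\ge n^7$ and leave logarithmic gaps. Part (d) is a bound on regret, so it does not rule out a coordinated protocol that finds a QCE faster than no-regret learning guarantees. Both lower bounds also assume that the submitted registers are prepared afresh, as in Section~\ref{sec:model}. It would be interesting to know what players can reach if they may submit registers from memory, and how the regret depends on the size of the memory between one and $n^2$ references.

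\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $Y_b=V_b^{-1/2}(\sum_{l\le b}X_l)V_b^{-1/2}$, with $Y_0=0$. Fix $b$ and condition on the past. Let
\[
A=V_b^{-1/2}V_{b-1}^{1/2},\qquad\widetilde X=V_b^{-1/2}X_bV_b^{-1/2},\qquad\widetilde\Gamma=V_b^{-1/2}\Gamma_bV_b^{-1/2}.
\]
Then $AA^\dagger+\widetilde\Gamma=I$ and $Y_b=H+\widetilde X$, where $H=AY_{b-1}A^\dagger$. We first show that
\[
\E\Tr e^{Y_b}\le\Tr e^{H+\widetilde\Gamma}.
\]
In case (i), this is monotonicity of the trace exponential. In case (ii) we have $\widetilde X\preceq I$. Since $e^x\le1+x+x^2$ for $x\le1$, it follows that $\log\E e^{\widetilde X}\preceq\E e^{\widetilde X}-I\preceq\widetilde\Gamma$. Lieb's concavity theorem, in the form $\E\Tr e^{H+\widetilde X}\le\Tr\exp(H+\log\E e^{\widetilde X})$ \cite[Corollary 3.3]{Tropp}, then gives the inequality.

Next, let $v$ be a unit eigenvector of $H+\widetilde\Gamma$. Its eigenvalue is the mean of a probability measure, namely the spectral measure of $Y_{b-1}$ in the vector $A^\dagger v$ together with an atom of mass $v^\dagger\widetilde\Gamma v$ at $1$. Applying Jensen's inequality and summing over an eigenbasis gives
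\[
\Tr e^{H+\widetilde\Gamma}\le\Tr(Ae^{Y_{b-1}}A^\dagger)+e\Tr\widetilde\Gamma\le\Tr e^{Y_{b-1}}+3N,
\]
because $\|A\|\le1$ and $\widetilde\Gamma\preceq I$. Hence $\E\Tr e^{Y_B}\le N(1+3B)$. Markov's inequality now bounds the probability that $\lambda_{\max}(Y_B)>\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(i) Over $J'\succ0$, the left-hand side is maximized at $J'=\exp(\log J-\alpha A)$. There it equals $\alpha^{-1}(\Tr e^{\log J-\alpha A}-\Tr J+\alpha\ip AJ)$. By the Golden--Thompson inequality, this is at most $\alpha^{-1}\Tr(J(e^{-\alpha A}-I+\alpha A))$. The claim follows from $e^{-x}-1+x\le x^2/2$ for $x\ge0$.

(ii) Write $J'=J^{1/2}PJ^{1/2}$. The left-hand side equals
\[
\eta^{-1}\big(\eta\Tr Y-\Tr((I+\eta Y)P)+\Tr I+\log\det P\big).
\]
It is maximized at $P=(I+\eta Y)^{-1}$, with value $\eta^{-1}\Tr(\eta Y-\log(I+\eta Y))$. The claim follows from $x-\log(1+x)\le x^2$ for $x\ge-\frac12$.
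\end{proof}

\end{document}
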